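\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}

\title{Structured Convolution Matrices from Groups of Order Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and complete proof of the theorem of Appuswamy et al.\ that describes, by a pair of commuting permutations, the convolution kernels that fit on a TrueNorth core. For the converse half of the theorem, we observe that addition of pixel positions turns the four input types into an abelian group. The required permutations are translations of this group, so they commute automatically. One argument covers every kernel size.
\end{abstract}

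\section{Introduction}

Neuromorphic chips can run convolutional networks at very low power, but they restrict the weight matrices that may be used \cite{Merolla,Esser}. On the TrueNorth chip, every input line has one of four types, and a neuron gives the same weight to all of its connected lines of one type. A kernel that slides over an image must therefore be compatible, in all of its positions, with a single assignment of types to pixels.

Esser et al.\ \cite{Esser} avoid this restriction for $\{-1,0,1\}$-valued kernels by spending two input lines on each feature. Appuswamy et al.\ \cite{Appuswamy} instead identify a family of kernels, generated by two commuting permutations of the types, for which one line is enough. Their main theorem also has a converse: among kernels with at least four distinct entries and no zeros, no others can be represented. They verify the direct half for one kernel, and outline the converse for $3\times3$ kernels on $16\times16$ inputs. Their Toeplitz layout was later used in a mapping tool for crossbar arrays \cite{MaD}, but we know of no other proof of their theorem.

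In this work, we prove the converse by a different route. The outline in \cite{Appuswamy} builds two permutations from the strength tables of three neurons and must then show that they commute, a step that it leaves incomplete. We define the sum of two types to be the type at the sum of their positions. Commutativity then comes from $t+u=u+t$. The only other ingredient is the classical fact that a loop with four elements is a group (see \cite{McKay} for a census of small loops), and we prove the case that we need in a few lines. For the direct half we keep the construction of \cite{Appuswamy} and verify it in one line.

Section~\ref{Sec:core} recalls how a core stores its weights, and Section~\ref{Sec:sym} states the theorem. Section~\ref{Sec:res} compares the two arguments, and Section~\ref{Sec:con} concludes. The appendix contains the whole proof, which relies on no outside result.

\section{Weights on a TrueNorth core}\label{Sec:core}

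A core has $L\le256$ input lines and $N\le256$ neurons \cite{Merolla}. Put $T=\{1,2,3,4\}$. Each line $x$ has a type $g(x)\in T$, each neuron $t$ has a strength function $s_t:T\to\{-255,\ldots,255\}$, and a bit $C_{x,t}\in\{0,1\}$ records whether $x$ is connected to $t$. The resulting $L\times N$ weight matrix has entries
\begin{equation}\label{Eq:M}
M(g,C,\{s_t\})_{x,t}=C_{x,t}\,s_t(g(x)).
\end{equation}

\section{Symmetric kernels}\label{Sec:sym}

We index lines and neurons by points of the plane. Write $Q_m=\{0,\ldots,m-1\}^2$, and let $e_1=(1,0)$ and $e_2=(0,1)$. An $n\times n$ input $X$ is a function on $Q_n$. An $l\times l$ matrix $K$ is a function on $Q=Q_l$, extended by zero to $\Z^2$. Thus our $K(i,j)$ is the entry $K_{i+1,j+1}$ of \cite{Appuswamy}. We keep the standing conventions of \cite[Section~3, footnote~5]{Appuswamy}: the stride is one, there is no padding, and $n\ge2l$.

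\medskip\noindent
\textit{Fact 1:} The output of the convolution at $t\in Q_{n-l+1}$ is $\sum_{u\in Q}K(u)X(t+u)$. Hence the block Toeplitz convolution matrix $W(K)$, whose $(x,t)$ entry is the coefficient of $X(x)$ in this sum, satisfies $W(K)_{x,t}=K(x-t)$.

\medskip
Call $K$ \emph{representable} if $M(g,C,\{s_t\})=W(K)$ for some $g$, $C$ and $\{s_t\}$. By \eqref{Eq:M}, this equation says that
\begin{equation}\label{Eq:rep}
C_{x,t}\,s_t(g(x))=K(x-t)\qquad\text{for all }x\in Q_n,\ t\in Q_{n-l+1}.
\end{equation}

\begin{theorem}[{Appuswamy et al.\ \cite[Theorem~3.1]{Appuswamy}}]\label{Th:main}
Let $n\ge 2l$ and $n^2\le256$. An $l\times l$ kernel $K$ is representable whenever
\begin{equation}\label{Eq:sym}
K(i,j)=B(i,j)\,f\bigl(\sigma_1^{i}\sigma_2^{j}(\rho)\bigr)\qquad\text{for all }(i,j)\in Q,
\end{equation}
where
\begin{enumerate}
\item $\sigma_1$ and $\sigma_2$ are commuting permutations of $T$,
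\item $\rho$ is an element of $T$, called the seed,
\item $f$ maps $T$ to $\{-255,\ldots,255\}$,
\item $B$ is an $l\times l$ matrix of zeros and ones.
\end{enumerate}
Conversely, a representable kernel with no zero entry and at least four distinct entries has this form.
\end{theorem}

Kernels of the form \eqref{Eq:sym} are called \emph{symmetric} in \cite{Appuswamy}. The bound on $n^2$ only ensures that the matrix fits on one core.\footnote{The number of neurons is $N=(n-l+1)^2$. The statement in \cite{Appuswamy} prints $n-l+1$, but the appendix there uses the square.} Our proof of the converse gives
\begin{equation}\label{Eq:linear}
K(i,j)=f(i\alpha+j\beta),
\end{equation}
where $\alpha$ and $\beta$ generate one of the groups $\Z_2\times\Z_2$ and $\Z_4$. Any kernel of this form, with $f$ in the allowed range, is symmetric: take $\rho=0$, and let $\sigma_1$ and $\sigma_2$ add $\alpha$ and $\beta$. Both groups occur.

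\begin{example}
In $\Z_2\times\Z_2$, take $\alpha=(1,0)$ and $\beta=(0,1)$, and let $f$ send $0,\alpha,\beta,\alpha+\beta$ to $-1,-2,2,4$. This gives the kernel of \cite[Example~3]{Appuswamy},
\[
K=\begin{bmatrix}-1&2&-1\\-2&4&-2\\-1&2&-1\end{bmatrix}.
\]
\end{example}

\begin{example}\label{Ex:cyclic}
In $\Z_4$, take $\alpha=\beta=1$, and let $f$ send $0,1,2,3$ to $1,2,3,4$. Then
\[
K=\begin{bmatrix}1&2&3\\2&3&4\\3&4&1\end{bmatrix}.
\]
\end{example}

Formula \eqref{Eq:linear} also makes the converse explicit. A generating pair of $\Z_2\times\Z_2$ is a basis, and $\Z_4$ has six generating pairs up to a common sign. So the entries of a kernel covered by the converse depend only on $(i\bmod2,\ j\bmod2)$, or only on one of
\[
i,\qquad j,\qquad i+j,\qquad i-j,\qquad i+2j,\qquad 2i+j\pmod 4.
\]

\section{Results}\label{Sec:res}

\subsection{Comparison}

Table~\ref{Tab:compare} sets the two proofs of the converse side by side. The saving in its second row is a matter of notation, while the last two rows record the change in the argument. In exchange for that change, we fill in one $4\times4$ addition table, and we consult $l^2$ neurons where \cite{Appuswamy} consults three.

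\begin{table}[htbp]
\centering\small
\begin{tabular}{|l||l|l|}
\hline
 & Outline in \cite{Appuswamy} & This paper\\
\hline\hline
Sizes treated & $n=16$, $l=3$ & all $n\ge 2l$\\
\hline
Relating $K$ to the types & recover $C$, test on arbitrary inputs & read one entry of \eqref{Eq:rep}\\
\hline
Defining $\sigma_1,\sigma_2$ & invert and compose strength functions & add $g(e_1)$, add $g(e_2)$\\
\hline
Commutativity & expand $K$ in two orders (incomplete) & the types form an abelian group\\
\hline
\end{tabular}
\caption{The two arguments for the converse.}\label{Tab:compare}
\end{table}

\subsection{Commutativity}

In our notation, the permutations of \cite{Appuswamy} are $\sigma_k=s_{e_k}^{-1}s_0$. The two expansions of $K$ given there show that $\sigma_1^i\sigma_2^j$ and $\sigma_2^j\sigma_1^i$ agree \emph{at the seed} for $(i,j)\in Q$. Agreement on all of $T$ needs a further argument, and for $l=2$ it does not follow from the three neurons consulted. To see this, take the following kernel, and the following types in the top left corner of the input:
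\[
K=\begin{bmatrix}1&2\\3&4\end{bmatrix},\qquad
g=\begin{bmatrix}1&2&3\\3&4&1\\2&1&\ast\end{bmatrix}.
\]
Each of the windows at $0$, $e_1$ and $e_2$ contains all four types, so each of these neurons can reproduce $K$. The resulting permutations are the cycles $\sigma_1=(1\,3\,2\,4)$ and $\sigma_2=(1\,2\,3\,4)$. Both of their products send the seed $1$ to $4$, yet $\sigma_1\sigma_2(2)=2$ and $\sigma_2\sigma_1(2)=1$. This assignment of types fails at the neuron $(1,1)$, which the outline does not consult. The example concerns only that step of the argument, and the theorem itself is correct.

\section{Conclusions}\label{Sec:con}

A representable kernel with four values and no zeros forces the input types of a core to add in the same way as pixel positions. This accounts for the commuting permutations in Theorem~\ref{Th:main}, and reduces its converse to the fact that a commutative loop with four elements is $\Z_2\times\Z_2$ or $\Z_4$.

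\section{Appendix}

\begin{remark}[The direct half]\label{Re:direct}
Suppose that $K$ satisfies \eqref{Eq:sym}. For $x=(i,j)\in\Z^2$, write $\sigma^x=\sigma_1^i\sigma_2^j$. As in \cite{Appuswamy}, choose
\[
g(x)=\sigma^x(\rho),\qquad s_t=f\circ\sigma^{-t},\qquad C_{x,t}=B(x-t).
\]
Since $\sigma_1$ and $\sigma_2$ commute,
\[
C_{x,t}\,s_t(g(x))=B(x-t)\,f(\sigma^{x-t}(\rho))=K(x-t),
\]
where $B$ and $K$ both vanish if $x-t\notin Q$. This is \eqref{Eq:rep}.
\end{remark}

The next example only illustrates the addition of types used in the proof.

\begin{example}
The kernel of Example~\ref{Ex:cyclic} is represented with $g(i,j)=1+((i+j)\bmod4)$. To add the types $3$ and $4$, find positions in $Q$ that carry them, say $(2,0)$ and $(2,1)$, and read the type at their sum: $g(4,1)=2$. The positions $(1,1)$ and $(1,2)$ carry the same two types and give the same answer, $g(2,3)=2$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{Th:main}]
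Remark~\ref{Re:direct} proves the direct half. For the converse, assume \eqref{Eq:rep}. Every $t\in Q$ is a neuron, because $n-l+1\ge l$. As $K$ has no zero entry, \eqref{Eq:rep} with $x=t+u$ gives
\begin{equation}\label{Eq:window}
s_t(g(t+u))=K(u)\qquad\text{for all }t,u\in Q.
\end{equation}
The right side takes at least four values and there are only four types, so each of these $s_t$ is injective, and $t=0$ shows that $g(Q)=T$. Hence, for $t,u,v\in Q$,
\begin{equation}\label{Eq:key}
g(u)=g(v)\iff K(u)=K(v)\iff g(t+u)=g(t+v).
\end{equation}

Define an addition on $T$ by
\[
g(t)\oplus g(u)=g(t+u)\qquad(t,u\in Q).
\]
By \eqref{Eq:key}, the right side depends on $u$ only through $g(u)$, and by symmetry it depends on $t$ only through $g(t)$. So $\oplus$ is well defined. It is commutative, it has the neutral element $o=g(0)$, and it allows cancellation, by \eqref{Eq:key} read from right to left.

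These properties make $(T,\oplus)$ a group. Indeed, the three non-neutral types form three pairs, any two of which overlap, so by cancellation at most one pair has sum $o$. Name these types $a,b,c$ so that $a\oplus c\ne o$ and $b\oplus c\ne o$. Cancellation also excludes $a\oplus c\in\{a,c\}$, so $a\oplus c=b$, and likewise $b\oplus c=a$. Each row of the addition table contains each type once, so the table is
\[
\begin{array}{c|cccc}
\oplus&o&c&a&b\\ \hline
o&o&c&a&b\\
c&c&o&b&a\\
a&a&b&p&q\\
b&b&a&q&p
\end{array}
\qquad\text{with }\{p,q\}=\{o,c\}.
\]
If $p=o$, this is $\Z_2\times\Z_2$. If $p=c$, it is $\Z_4$ with $(o,a,c,b)=(0,1,2,3)$.

Finally, $l\ge2$ because $K$ has four distinct entries, so $e_1,e_2\in Q$. Let $\sigma_1$ and $\sigma_2$ be the translations of this abelian group by $\alpha=g(e_1)$ and $\beta=g(e_2)$. They are commuting permutations, and the definition of $\oplus$ gives $g(u+e_k)=\sigma_k(g(u))$ for $u\in Q$. Therefore
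\[
K(i,j)=s_0(g(i,j))=s_0\bigl(\sigma_1^i\sigma_2^j(o)\bigr)\qquad\text{for all }(i,j)\in Q.
\]
This is \eqref{Eq:sym}, and also \eqref{Eq:linear}, with $f=s_0$, $\rho=o$ and $B$ the all-ones matrix.
\end{proof}

\begin{remark}[Smaller inputs; not needed above]
The standing assumption $n\ge2l$ can be relaxed to $n>l$. The direct half works for all $n\ge l$, and the proof of the converse for all $n\ge2l-1$. In the remaining range $l<n<2l-1$ we have $l\ge3$, and a parity argument completes the outline of \cite{Appuswamy}.

Equation \eqref{Eq:window} still holds for $t\in\{0,e_1,e_2\}$, so these three $s_t$ are bijections onto the set of entries of $K$. The permutations $\sigma_k=s_{e_k}^{-1}s_0$ satisfy $\sigma_k(g(u))=g(u+e_k)$ on $Q$, which gives \eqref{Eq:sym} as before. For $u\in\{0,e_1,e_2\}$, both $\sigma_1\sigma_2$ and $\sigma_2\sigma_1$ send $g(u)$ to $g(u+e_1+e_2)$. These three types $g(u)$ are not all equal, since otherwise both permutations would fix the seed and $K$ would be constant. Thus $(\sigma_2\sigma_1)^{-1}\sigma_1\sigma_2$ is an even permutation that fixes two of four points, and so it is the identity.

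The converse fails for $n=l=3$. A single neuron can represent the kernel with rows $(1,1,2)$, $(3,3,3)$ and $(4,4,4)$. If this kernel satisfied \eqref{Eq:sym}, then $f$ would be injective, $K(0,0)=K(0,1)$ would give $\sigma_2(\rho)=\rho$, and the first row would be constant.
\end{remark}

\begin{thebibliography}{9}
\small

\bibitem{Merolla}
P.~A. Merolla, J.~V. Arthur, R.~Alvarez-Icaza \emph{et al.}, ``A million spiking-neuron integrated circuit with a scalable communication network and interface,'' \emph{Science}, vol.~345, no.~6197, pp.~668--673, 2014.

\bibitem{Esser}
S.~K. Esser, P.~A. Merolla, J.~V. Arthur \emph{et al.}, ``Convolutional networks for fast, energy-efficient neuromorphic computing,'' arXiv:1603.08270, 2016.

\bibitem{Appuswamy}
R.~Appuswamy, T.~K. Nayak, J.~Arthur, S.~Esser, P.~A. Merolla, J.~L. McKinstry, T.~Melano, M.~Flickner, and D.~S. Modha, ``Structured convolution matrices for energy-efficient deep learning,'' arXiv:1606.02407, 2016.

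\bibitem{MaD}
R.~Gopalakrishnan, A.~J. Sreejith Kumar, and Y.~Chua, ``MaD: Mapping and debugging framework for implementing deep neural network onto a neuromorphic chip with crossbar array of synapses,'' arXiv:1901.00128, 2019.

\bibitem{McKay}
B.~D. McKay, A.~Meynert, and W.~Myrvold, ``Small Latin squares, quasigroups, and loops,'' \emph{Journal of Combinatorial Designs}, vol.~15, no.~2, pp.~98--119, 2007.

\end{thebibliography}
\end{document}
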